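# Attaining the efficiency bound in prevention trials that adjust for censored negative control event times

Claude

*Autonomous unpublished manuscript*

## Abstract

An infection that an intervention cannot affect may reveal how heavily a participant was exposed to the target pathogen. Ashby et al. (2026) proposed adjusting a randomized prevention trial for one such right-censored negative control outcome (NCO) event time, using a function they identify as the efficient influence function (EIF). We show that this function is not efficient in general. Its variance can exceed the efficiency bound by an arbitrarily large factor, and under shared dropout it can fall below the bound.

We obtain the EIF for any finite number of NCO event times whose censoring times are arbitrarily dependent, provided that completing follow-up without infection has positive probability. The key result is that two explicit families of pairwise comparisons span the entire orthogonal complement of the tangent space. Regression on these comparisons gives a doubly robust estimator that attains the bound under a product-rate condition. When randomization and censoring depend on covariates only through finitely many strata, a version of the estimator is efficient with no working models, smoothness assumptions or nuisance rate conditions.

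## 1 Background

Covariate adjustment sharpens a randomized comparison to the extent that the covariates predict the outcome. In prevention trials, infection is driven largely by exposure, which baseline data capture poorly. Off-target infections are an alternative, because they share exposure routes with the primary infection and are unaffected by treatment. Etievant et al. (2023) used indicators of untargeted HPV infections in this way, and Ashby et al. (2024) studied NCO adjustment in early-phase trials.

The closest work is Ashby et al. (2026), who allow both the primary outcome and one NCO event time to be right-censored. They start from the EIF that applies when the NCO is fully observed, weight it for NCO censoring, and add the optimal augmentation. Their Theorem 1 asserts that the result is efficient, and their Theorems 2 and 3 concern the associated one-step estimator. They leave multivariate, recurrent and quantitative NCOs open.

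Their efficiency argument requires the full-data influence function to be unique. It is not, because the model forces the NCO to have the same conditional distribution in both arms and to be conditionally independent of censoring. In a restricted model, the full-data influence function that is best before censoring need not be best afterwards (Robins et al., 1994). The efficiency bound for NCO adjustment therefore remains to be found.

Related results do not provide it. Mukhin et al. (2026) and Du et al. (2026) derive EIFs with an intermediate event under shared or nested censoring. Treatment may affect that event, so their models have no restriction linking the arms. For a single sample of bivariate censored data, van der Laan (1996) obtains efficiency by modifying the nonparametric likelihood, and Quale et al. (2006) give doubly robust, locally efficient estimators. Ertefaie et al. (2026) give a flexible estimator that need not be efficient.

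We characterize the EIF in the NCO model (Theorem 1) and construct an estimator that is doubly robust (Theorem 2) and efficient (Theorem 3). Under stratified censoring we remove all conditions on nuisance estimation (Theorem 4). These results, presented in Section 2, cover several pathogens, repeated episodes and quantitative test readouts. Section 3 makes exact comparisons with the earlier proposal, and Section 4 discusses limitations. Proofs are in Appendix A.

Several ingredients are borrowed. Our comparisons adapt the statistic of Gehan (1965) and the concordance statistics of Oakes (1982) and Tsai (1990). Gaining efficiency from a growing set of restrictions follows Chamberlain (1987) and Chen and Santos (2018), and Tian et al. (2012) used lasso augmentation in trials. Volterra series are a standard tool in multivariate survival analysis (Gill et al., 1995). Our contribution is to prove that the comparisons recover all the information in the NCO model, and to turn this into an efficient estimator.

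## 2 Methods

### 2.1 Notation and Data Structure

We observe $n$ independent, identically distributed participants with Euclidean covariates $X$ and treatment $A\in\{0,1\}$. The event times are $T=(Y,N)$, where $Y$ is the primary outcome and $N=(N_1,\dots,N_p)$ lists the NCOs. The censoring times are $C=(C_Y,C_N)$. Both vectors have $d=p+1$ coordinates, and their laws may have atoms or be singular. Thus $N$ may contain successive episodes of one infection, and any censoring times may coincide.

Follow-up ends at a fixed vector $\tau$ of administrative censoring times, so $C\le\tau$. An event after its horizon is coded as $\infty$.

Label each time as an event or a censoring, and order labelled times chronologically, with an event first in a tie. An NCO event may also carry a real-valued mark, such as pathogen load, which then orders simultaneous events. The observed data are
$$O^{\rm obs}=(A,X,O),\qquad O=T\wedge C,$$
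where the minimum is coordinatewise. We call $O$ the *record*. For $p=1$ without marks, it is the usual $(\widetilde Y,\Delta_Y,\widetilde N,\Delta_N)$. The record $O=\tau$ belongs to a participant who completes follow-up with no event.

Let $F_{a,x}$, $G_{a,x}$ and $H_{a,x}$ be the laws of $T$, $C$ and $O$ given $(A,X)=(a,x)$. We write $\mathbb P_n$ for the sample average. The mean $Pf$ and the $L^2$ norm $\|f\|$ are taken over a new observation, with estimated quantities held fixed.

### 2.2 Estimand, Causal Assumptions, and Identification

Fix an arm $a_0$ and a time $t_0$ within the horizon for $Y$. The target is $\psi=S_{a_0}(t_0)=P\{Y(a_0)>t_0\}$. Results for $\log\mathrm{RR}=\log[\{1-S_1(t_0)\}/\{1-S_0(t_0)\}]$ follow by the delta method when both risks are positive. Below, $\epsilon$ is some positive constant.

**Assumption 1 (Consistency and randomization).** $T=T(A)$ and $A\perp\{T(0),T(1)\}\mid X$. The probabilities $\pi(a\mid x)=P(A=a\mid X=x)$ are known and at least $\epsilon$.

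**Assumption 2 (Independent censoring).** $C\perp T\mid(A,X)$ and $P(C_Y\ge t_0\mid A,X)\ge\epsilon$.

**Assumption 3 (Negative control).** $N(0)=N(1)$.

**Assumption 4 (Infection-free completion).** $P(O=\tau\mid A,X)>0$ almost surely.

For $p=1$, Assumptions 1–3 hold in the trials considered by Ashby et al. (2026). They imply $N\perp A\mid X$. Assumption 4 is our addition. It needs no uniform lower bound, and it permits shared dropout.

The target is identified without the NCOs as $\psi=E\,S(t_0\mid X)$, where $S(\cdot\mid x)$ is the survival function of $Y$ given $(a_0,x)$. Let $\Lambda$ be its cumulative hazard and $\bar G(u\mid x)=P(C_Y\ge u\mid a_0,x)$. Put
$$dM(u)=I(C_Y\ge u)\{dI(Y\le u)-I(Y\ge u)\,d\Lambda(u\mid X)\}.$$
The covariate-adjusted estimator of Westling et al. (2024) has influence function $\varphi-\psi$, where, with $0/0=0$,
$$\varphi=S(t_0\mid X)-\frac{I(A=a_0)}{\pi(a_0\mid X)}\int_{[0,t_0]}\frac{S(t_0\mid X)\,dM(u)}{S(u\mid X)\,\bar G(u\mid X)}.\tag{1}$$
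Since $d\Lambda/S=d(1/S)$, this function is bounded and satisfies
$$\begin{aligned}E(\varphi\mid A,X,C)&=S(t_0\mid X),\\ E(\varphi\mid A,X,T)&=S(t_0\mid X)+\frac{I(A=a_0)}{\pi(a_0\mid X)}\{I(Y>t_0)-S(t_0\mid X)\}.\end{aligned}\tag{2}$$

### 2.3 Efficiency calculations

The law of $(X,A,T,C)$ has five variation-independent factors: the laws of $X$, $N\mid X$, $Y\mid(A,X,N)$, $A\mid X$ and $C\mid(A,X)$. Multiplying one factor by $1+\theta h$, with $h$ bounded and conditionally centered, gives a submodel with score $E(h\mid O^{\rm obs})$. The tangent space $\mathcal T$ is the closed span of these scores. Let $\mathcal T_F$ be the closed span for the first three factors. Orthogonal complements are taken among mean-zero, square-integrable functions of $O^{\rm obs}$.

We describe $\mathcal T^\perp$ by comparing two records $o$ and $o'$. Let $m=o\wedge o'$. Let $\mathcal E$ be the set of coordinates in which $m$ is an event, and $\mathcal C$ the set in which it is a censoring. Define
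$$s_E(o,o')=I(o_{\mathcal E}=m_{\mathcal E})-I(o'_{\mathcal E}=m_{\mathcal E}),\qquad s_C(o,o')=I(o_{\mathcal C}=m_{\mathcal C})-I(o'_{\mathcal C}=m_{\mathcal C}).$$
A sign with an empty index set is zero. Thus $s_E$ indicates which participant supplied all the earliest events, and $s_C$ which supplied all the earliest censorings.

If $o=t\wedge c$ and $o'=t'\wedge c'$, then $m=t\wedge t'\wedge c\wedge c'$. Moreover, $o_{\mathcal E}=m_{\mathcal E}$ exactly when $t_{\mathcal E}=m_{\mathcal E}$, and $o_{\mathcal C}=m_{\mathcal C}$ exactly when $c_{\mathcal C}=m_{\mathcal C}$. Exchanging the latent times therefore acts as follows:
$$t\leftrightarrow t':\ (m,s_E,s_C)\mapsto(m,-s_E,s_C),\qquad c\leftrightarrow c':\ (m,s_E,s_C)\mapsto(m,s_E,-s_C).\tag{3}$$

Write $o_N$ for the NCO part of a record and $\omega=(2A-1)/\pi(A\mid X)$. For bounded measurable weights $w$ and $v$, define the kernels
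$$\kappa_w(o,o')=w(A,X,o\wedge o')\,s_E(o,o')\,s_C(o,o'),\qquad \ell_v(o,o')=v(X,o_N\wedge o'_N)\,s_E(o_N,o'_N),$$
and the *comparison scores*
$$\zeta_w=\int\kappa_w(O,o')\,H_{A,X}(do'),\qquad \xi_v=\omega\int\ell_v(O,o')\,H_{1-A,X}(do').\tag{4}$$
The first compares a participant with another from the same arm and expresses independent censoring. The second compares NCO records across arms and expresses the negative control assumption.

Let $\mathcal K$ be the closed span of all comparison scores. With $\Pi$ denoting orthogonal projection, set
$$\phi^*=\varphi-\psi-\Pi(\varphi\mid\mathcal K),\qquad\sigma_*^2=\|\phi^*\|^2.\tag{5}$$

**Theorem 1 (Observed-data EIF).** *Under Assumptions 1–3, $\mathcal K\subseteq\mathcal T^\perp$. If Assumption 4 also holds, then $\mathcal K=\mathcal T^\perp$. In that case $\phi^*$ is the EIF of $\psi$, and the efficiency bound is*
$$\sigma_*^2=\inf_{w,v}\operatorname{Var}(\varphi-\zeta_w-\xi_v).$$
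*The bound is the same whether or not $\pi$ and the censoring laws are known.*

In words, every first-order gain available from the NCOs can be obtained by linear regression on pairwise comparisons. Higher-order comparisons are unnecessary, however many NCOs there are.

### 2.4 A cross-fitted estimator

Let $w_1,w_2,\dots$ enumerate the indicators of rectangles with rational or infinite endpoints, taken separately for each arm and pattern of labels. Choose $v_1,v_2,\dots$ in the same way on their domain. Set $Z_{2j-1}=\zeta_{w_j}$ and $Z_{2j}=\xi_{v_j}$. Such indicators have dense span in $L^2$ of every probability measure. By Jensen's inequality in (4), the $Z_j$ have closed span $\mathcal K$.

The only new nuisance parameter is $H$, the conditional law of the observed record. Given estimated probability laws $\widehat H$, and suppressing $X$, define $\widehat Z_j$ through
$$\begin{aligned}\widehat\zeta_w&=\int\kappa_w(O,o')\,\widehat H_A(do')-\tfrac12(\widehat H_A\otimes\widehat H_A)\kappa_w,\\ \widehat\xi_v&=\omega\int\ell_v(O,o')\,\widehat H_{1-A}(do')-(\widehat H_1\otimes\widehat H_0)\ell_v.\end{aligned}\tag{6}$$
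The kernel $\kappa_w$ is symmetric and $\ell_v$ is antisymmetric. By (3), $(H_A\otimes H_A)\kappa_w=0$ and $(H_1\otimes H_0)\ell_v=0$. The biases are therefore exactly of second order:
$$\begin{aligned}E(\widehat\zeta_w\mid A,X)&=-\tfrac12(\widehat H_A-H_A)^{\otimes2}\kappa_w,\\ E(\widehat\xi_v\mid X)&=-\{(\widehat H_1-H_1)\otimes(\widehat H_0-H_0)\}\ell_v.\end{aligned}\tag{7}$$

Let $\widehat\psi_X$ be a covariate-adjusted estimator that ignores the NCOs. We correct it by cross-fitting (Chernozhukov et al., 2018). Choose tuning parameters $J_n$ and $B_n$, and split the sample into a fixed number $K\ge3$ of nearly equal folds $\mathcal V_k$, indexed cyclically. For each $k$:

1. Use the data outside $\mathcal V_k\cup\mathcal V_{k+1}$ to construct an estimate $\widehat\varphi_k$ of $\varphi$ and the vector $\widehat Z_k=(\widehat Z_{k,1},\dots,\widehat Z_{k,J_n})$.
2. Let $\widehat\beta_k$ minimize the sample variance of $\widehat\varphi_k-\beta^\top\widehat Z_k$ on $\mathcal V_{k+1}$, subject to $\|\beta\|_1\le B_n$.

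The estimator is
$$\widehat\psi=\widehat\psi_X-\frac1n\sum_{k=1}^K\sum_{i\in\mathcal V_k}\widehat\beta_k^\top\widehat Z_k(O_i^{\rm obs}).\tag{8}$$
Let $\widehat\sigma^2$ be the corresponding cross-fitted average of $(\widehat\varphi_k-\widehat\beta_k^\top\widehat Z_k-\widehat\psi)^2$. Conditions below apply to every fold, and we drop the index $k$.

**Theorem 2 (Double robustness).** *Suppose Assumptions 1–3 hold. Let $\widehat H_{a,x}$ be the law of $T\wedge C$ under $\widehat F_{a,x}\otimes\widehat G_{a,x}$, where $\widehat F_{0,x}$ and $\widehat F_{1,x}$ have the same $N$-marginal. With $\|\mu\|_{\rm TV}=\sup_{|f|\le1}|\mu f|$, put*
$$e_F=\max_a\|\widehat F_{a,X}-F_{a,X}\|_{\rm TV},\qquad e_G=\max_a\|\widehat G_{a,X}-G_{a,X}\|_{\rm TV}.$$
*Then, for every $j$,*
$$|\widehat Z_j-Z_j|\le(e_F+e_G)/\epsilon,\qquad |P\widehat Z_j|\le2P(e_Fe_G).$$
*Hence $\widehat\psi$ is consistent if $\widehat\psi_X$ is consistent, $B_n=o(\sqrt n)$, and either $B_nPe_F$ or $B_nPe_G$ is $o_p(1)$.*

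For inference we allow any $\widehat H$ and use three conditions.

- **(C1)** $\widehat\psi_X=\mathbb P_n\varphi+o_p(n^{-1/2})$ and $\|\widehat\varphi-\varphi\|=o_p(1)$. With probability tending to one, $|\widehat\varphi|$ is bounded by a constant.
- **(C2)** $J_n\to\infty$, $B_n\to\infty$ and $B_n^4\log J_n=o(n)$.
- **(C3)** $B_n\max_{j\le J_n}\|\widehat Z_j-Z_j\|=o_p(1)$ and $B_n\max_{j\le J_n}|P\widehat Z_j|=o_p(n^{-1/2})$.

Condition (C1) concerns only the analysis without NCOs. By Theorem 2, (C3) holds if $B_n\|e_F+e_G\|=o_p(1)$ and $B_n\|e_F\|\|e_G\|=o_p(n^{-1/2})$. This is a product-rate condition, up to a factor $B_n$ that may diverge arbitrarily slowly.

**Theorem 3 (Asymptotic linearity and efficiency).** *Under Assumptions 1–3 and (C1)–(C3),*
$$\sqrt n(\widehat\psi-\psi)=\sqrt n\,\mathbb P_n\phi^*+o_p(1)\rightsquigarrow \mathrm{Normal}(0,\sigma_*^2),\qquad\widehat\sigma^2\to_p\sigma_*^2.$$
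*The estimator is regular, and $\sigma_*^2\le\operatorname{Var}(\varphi)$. Under Assumption 4 it attains the semiparametric efficiency bound.*

Valid inference, and the guarantee of no asymptotic loss relative to covariate adjustment, thus need no positivity assumption on NCO censoring.

### 2.5 Nuisance parameter estimation without working models

The nuisance conditions can be removed in the setting of a stratified Kaplan–Meier analysis.

**Assumption 5 (Stratified design and censoring).** $\pi(a\mid X)$ and $G_{a,X}$ depend on $X$ only through a known, finite-valued function $W$ of $X$.

The event times may still depend on all of $X$ in any way. The idea is to treat a baseline covariate as an NCO that is never censored.

Let $\lambda_r(X)\in\{1,\dots,L_r\}$, $r\ge1$, label the cells of nested finite partitions that together generate the Borel sets. Define the *level-$r$ trial* to have covariate $W$ and NCO vector $(N,\lambda_r(X))$. Its last coordinate is treated as an event time with censoring time and horizon $L_r+1$. Apply (8) with these choices:

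- The sequence $Z_j$ enumerates the comparison scores with rectangle weights from all levels.
- At each level, $\widehat H$ is the empirical law of the training records in each arm and stratum.
- $\widehat\psi_X$ averages the stratum-specific Kaplan–Meier estimates in arm $a_0$, using the full-sample stratum proportions.
- $\widehat\varphi$ is (1) with $W$ in place of $X$ and Kaplan–Meier estimates inserted.

**Theorem 4 (Efficiency without nuisance conditions).** *Choose $J_n$ and $B_n$ to satisfy (C2) and $B_n^2J_n=o(n)$, for example $J_n=\lceil n^{1/2}\rceil$ and $B_n=n^{1/5}$. At every distribution satisfying Assumptions 1–5, this estimator is regular and asymptotically linear, and its influence function is the EIF $\phi^*$ of the original trial with covariate $X$. Moreover, $\widehat\sigma^2\to_p\sigma_*^2$.*

One tuning sequence therefore works for every such distribution and every fixed number of covariates and NCOs. No density or regression function has to be estimated.

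## 3 Exact Numerical Comparisons

For $p=1$, the centered function proposed by Ashby et al. (2026) is
$$\phi^{\rm obs}=\frac{\Delta_N\,\phi^F}{G_N(\widetilde N)}+\int\frac{Q(u)}{G_N(u)}\,dM_{C_N}(u).\tag{9}$$
Here $\phi^F+\psi$ is (1) with $S$ and $\Lambda$ also conditioned on $N$. The survival function $G_N$ and the martingale $M_{C_N}$ describe NCO censoring given $(A,X,\widetilde Y,\Delta_Y)$, and $Q(u)=E(\phi^F\mid N\ge u,A,X,\widetilde Y,\Delta_Y)$.

Take no covariates, $\pi=1/2$ and $t_0=3/2$. Let $(Y,N)$ have the same law in both arms, with full support on $\{1,2\}^2$ and correlation $\rho\ne0$. Let an independent time $C^\circ$ equal $3$ with probability $q\in(0,1)$ and otherwise be uniform on $(0,1/2)$. Reading the value $2$ as "no infection" gives the same experiment in a form that satisfies Assumptions 1–5, so Theorem 4 applies.

**Proposition 1.** *Express variances relative to that of the Kaplan–Meier analysis.*

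*(a) If $C_Y=3$ and $C_N=C^\circ$, then for $\log\mathrm{RR}$ the variance implied by (9) and the efficiency bound are, respectively,*
$$(1-\rho^2)\Big(1-\rho^2+\frac{\rho^2}{q}\Big)\qquad\text{and}\qquad\frac{1-\rho^2}{1-\rho^2+q\rho^2}.$$
*Their ratio is $1+\rho^2(1-\rho^2)(1-q)^2/q$, which exceeds one and is unbounded as $q\to0$.*

*(b) If $C_Y=C_N=C^\circ$, then for $S_1(t_0)$ the variance of (9) is $1-\rho^2+q^2\rho^2/2$. This is strictly below the bound $1-\rho^2/2$, so (9) is not the influence function of any regular estimator.*

**Table 1.** Relative asymptotic variances when $\rho^2=1/2$.

| $q$ | (a) Function (9) | (a) Bound | (b) Function (9) | (b) Bound |
|---|---|---|---|---|
| 0.50 | 0.750 | 0.667 | 0.563 | 0.750 |
| 0.25 | 1.250 | 0.800 | 0.516 | 0.750 |
| 0.10 | 2.750 | 0.909 | 0.503 | 0.750 |

Design (a) meets all the positivity conditions of Ashby et al. Their estimator can nevertheless be much less precise than Kaplan–Meier, even with known nuisances.

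Design (b) meets the assumptions of their Theorem 1, but not the uniform lower bound on $G_N$ in their Condition C2. Because the arms have the same law here, the error in (b) cancels from the contrast between arms.

## 4 Discussion

Independent censoring and the negative control assumption each give an exchange symmetry between participants. Together, these symmetries account for all the precision that censored NCOs can add. This yields an efficient estimator for the problem of Ashby et al. (2026), and for its extensions to several pathogens, a bounded number of recurrences and quantitative readouts.

The results have three limitations. First, efficiency is proved for data censored at a horizon where Assumption 4 holds. Second, for general covariate-dependent censoring, (C3) involves different nuisances from the rate conditions of Ashby et al., and we do not claim that either implies the other. Third, the limits hold at each fixed distribution. We have not studied finite-sample performance or reanalyzed the HVTN 704/HPTN 085 trial, and Proposition 1 does not determine whether the variance reduction they report for it is affected.

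## A Key proofs

### A.1 Theorem 1

The first lemma is a standard coarsened-data calculation. Put
$$D=\frac{I(A=a_0)\,I(Y>t_0)}{\pi(a_0\mid X)}-\psi.$$
Let $\mathcal U$ be the set of square-integrable $f(O^{\rm obs})$ for which $E(f\mid A,X,T)=D+\omega b(X,N)$ for some $b\in L^2$.

**Lemma 1.** *Under Assumptions 1–3:*

*(a) $f\in\mathcal T_F^\perp$ if and only if $E(f\mid A,X,T)=\omega b(X,N)$ for some $b\in L^2$. Further, $f\in\mathcal T^\perp$ if and only if, in addition, $E(f\mid A,X,C)=0$.*

*(b) $\varphi-\psi$ is a gradient of $\psi$. The EIF $\phi^{\rm eff}$ is the unique element of $\mathcal U\cap\mathcal T_F$, and every $f\in\mathcal U$ satisfies $\|f\|^2=\|\phi^{\rm eff}\|^2+\|f-\phi^{\rm eff}\|^2$.*

*Proof.* (a) An observed-data function $f$ is orthogonal to $E(h\mid O^{\rm obs})$ exactly when $E(fh)=0$. Orthogonality to the scores of $Y\mid(A,X,N)$ says that $E(f\mid A,X,T)$ is a function $g(A,X,N)$. Mean zero and orthogonality to the scores of $X$ and $N\mid X$ then say that $\sum_a\pi(a\mid X)g(a,X,N)=0$. This is equivalent to $g=\omega b$. In that case $E(f\mid X)=0$, and orthogonality to the two remaining families is equivalent to $E(f\mid A,X,C)=0$.

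(b) A function of $(A,X)$ with mean zero given $X$ has the form $\omega b(X)$. Hence (2) gives $\varphi-\psi\in\mathcal U$. If $h$ perturbs one of the first three factors, then $E(\omega bh)=0$, so $E\{(\varphi-\psi)h\}=E(Dh)$. This is the derivative of $\psi$. For the last two factors the derivative is zero, and so is the inner product, by (2). Thus $\varphi-\psi$ is a gradient, and by (a),
$$\phi^{\rm eff}=\varphi-\psi-\Pi(\varphi\mid\mathcal T^\perp)\in\mathcal U.$$

Observing $O=o$ imposes $T_{\mathcal E}=o_{\mathcal E}$ and $T_{\mathcal C}>o_{\mathcal C}$ on the event times. Separately, it imposes $C_{\mathcal C}=o_{\mathcal C}$ and $C_{\mathcal E}>o_{\mathcal E}$ on the censoring times. Here $\mathcal E$ and $\mathcal C$ refer to the labels of $o$. So $T$ and $C$ remain independent given $O^{\rm obs}$.

If $h$ perturbs one of the first three factors and $h'$ one of the last two, their observed scores therefore have inner product $E(hh')=0$. As a gradient, $\phi^{\rm eff}$ is orthogonal to the scores of the last two factors, so it lies in $\mathcal T_F$. Differences of elements of $\mathcal U$ lie in $\mathcal T_F^\perp$, which gives uniqueness and the norm identity. ∎

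For a probability law $H$ on records with at most $d$ coordinates, define
$$Vg(o)=\int I(o\wedge o'\ne o)\,g(o\wedge o')\,H(do'),\qquad\Gamma_\delta=\sum_{r\ge0}\frac{d^r}{\delta^{r+1}\lceil r/d\rceil!}.$$
The series $\Gamma_\delta$ converges for every $\delta>0$.

**Lemma 2.** *(a) Suppose $|s|\le1$ and $\alpha(o)=\int I(o'\ge o)s(o,o')H(do')\ge\delta$ on a measurable set $\mathcal D$. For every bounded $f$ there is a function $w$, vanishing off $\mathcal D$, such that $\|w\|_\infty\le\Gamma_\delta\|f\|_\infty$ and*
$$\int w(o\wedge o')\,s(o,o')\,H(do')=f(o)\qquad(o\in\mathcal D).$$
*If $H$ and $f$ depend measurably on a parameter, so does $w$.*

*(b) If $g\ge0$ is bounded and $\delta g\le\gamma+Vg$ for a constant $\gamma\ge0$, then $g\le\Gamma_\delta\gamma$.*

*Proof.* Draw $O_1,\dots,O_r$ independently from $H$. Then $V^r1(o)$ is the probability that each draw strictly lowers some coordinate of the running minimum started at $o$. There are at most $d^r$ ways to assign a lowered coordinate to each draw. In any assignment, some coordinate receives at least $\lceil r/d\rceil$ draws. Their values in that coordinate must be strictly decreasing, which by exchangeability has probability at most $1/\lceil r/d\rceil!$. Hence
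$$V^r1\le d^r/\lceil r/d\rceil!.$$
Iterating the inequality in (b) proves (b).

For (a), let $V_s$ be $V$ with the extra factor $s(o,o')$ in the integrand. On $\mathcal D$ the equation reads $\alpha w+V_sw=f$. Since $|V_sg|\le V|g|$, the series
$$w=\sum_{r\ge0}\big(-\alpha^{-1}I_{\mathcal D}V_s\big)^r\big(\alpha^{-1}I_{\mathcal D}f\big)$$
converges uniformly and has the required properties. ∎

Call a censoring *early* if it precedes its horizon. Let $\mathcal M$ be the set of records containing both an event and an early censoring. The next lemma controls a function through its values on $\mathcal M$ and its conditional means.

**Lemma 3.** *Work conditionally on a value $(a,x)$ with $H(\{\tau\})\ge\delta$. If $f\in L^2(H)$ and $E(f\mid C)=0$, then*
$$\|f\|\le\Gamma'_\delta\{\|fI_{\mathcal M}\|+\|E(f\mid T)\|\},$$
*where $\Gamma'_\delta$ depends only on $\delta$ and $d$.*

*Proof.* Since $H(\{\tau\})=F(\{\infty\})G(\{\tau\})$, both factors are at least $\delta$. The records outside $\mathcal M\cup\{\tau\}$ form the disjoint union $\mathcal P$ of
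$$\mathcal P_E=\{t\wedge\tau:t\ne\infty\},\qquad\mathcal P_C=\{c:c\ne\tau\}.$$
Let $F^\tau$ be the law of $T\wedge\tau$. As measures,
$$\delta F^\tau\le H\le F^\tau\ \text{ on }\mathcal P_E,\qquad\delta G\le H\le G\ \text{ on }\mathcal P_C.\tag{10}$$
Write $o'\prec o$ when $o'\le o$ and $o'\ne o$. Define the bounded function
$$g(o)=\int_{\mathcal P}I(o'\prec o)\,|f(o')|\,H(do').$$

Fix $t\ne\infty$ and put $o=t\wedge\tau$. The record $t\wedge C$ equals $o$ with probability at least $\delta$. Otherwise it either lies in $\mathcal M$ or equals some $C\in\mathcal P_C$ with $C\prec o$. Splitting $E(f\mid T=t)$ into these cases and using (10) gives
$$\delta|f(o)|\le e(o)+g(o)/\delta,\tag{11}$$
where $e(o)=|E(f\mid T=t)|+E(|f|I_{\mathcal M}\mid T=t)$.

Next fix $o=c\ne\tau$. The record $T\wedge c$ equals $o$ with probability at least $\delta$. Otherwise it either lies in $\mathcal M$ or equals some $T\wedge\tau\in\mathcal P_E$ with $T\wedge\tau\prec o$. Since $E(f\mid C)=0$, (11) holds again, with $e(o)=E(|f|I_{\mathcal M}\mid C=c)$.

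By (10), inequality (11) holds $H$-almost everywhere on $\mathcal P$. Jensen's inequality and (10) also give
$$\|eI_{\mathcal P}\|\le2\|fI_{\mathcal M}\|+\|E(f\mid T)\|.$$
For any record $o$, integrating (11) over $\{o'\in\mathcal P:o'\prec o\}$ yields
$$\delta^2g(o)\le\delta\|eI_{\mathcal P}\|+Vg(o).$$
Lemma 2(b) gives $g\le\delta\,\Gamma_{\delta^2}\|eI_{\mathcal P}\|$. Substituting in (11),
$$\|fI_{\mathcal P}\|\le\delta^{-1}(1+\Gamma_{\delta^2})\|eI_{\mathcal P}\|.$$
Finally, $Ef=0$ implies $\delta|f(\tau)|\le\|fI_{\mathcal P}\|+\|fI_{\mathcal M}\|$. These bounds prove the lemma. ∎

**Proof of Theorem 1.**

*Step 1: $\mathcal K\subseteq\mathcal T^\perp$.* In (4), represent the comparison record as $T'\wedge C'$. For $\zeta_w$, exchange $T$ with $T'$, or $C$ with $C'$. By (3),
$$E(\zeta_w\mid A,X,C)=E(\zeta_w\mid A,X,T)=0.$$
For $\xi_v$, the vectors $N$ and $N'$ have the same conditional law, so exchanging them gives $E(\xi_v\mid A,X,C)=0$. Also $E(\xi_v\mid A,X,T)=\omega b_v(X,N)$, where
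$$b_v(x,u)=E\,\ell_v(u\wedge C_N^{a},\,N'\wedge C_N^{1-a}).$$
Here $C^0\sim G_{0,x}$, $C^1\sim G_{1,x}$ and $N'$ are independent. By (3), $b_v$ does not depend on $a$. It also satisfies $E(b_v\mid X)=0$. Lemma 1(a) gives the inclusion.

Now impose Assumption 4, and let $\mathcal X_\delta=\{x:\min_aH_{a,x}(\{\tau\})\ge\delta\}$.

*Step 2: solving the equation between arms.* Let $b(X,N)$ be bounded, vanish off $\mathcal X_\delta$, and satisfy $E(b\mid X)=0$. We construct a bounded $v$ with $b_v=b$. Set $v=0$ off $\mathcal X_\delta$, and fix $x\in\mathcal X_\delta$.

Apply Lemma 2(a) to the law of $N\wedge\tau_N$, with $s=s_E$ and $\mathcal D=\{u\wedge\tau_N:u\ne\infty\}$. For $o\in\mathcal D$ and $o'\ge o$, the sign $s_E(o,o')$ is nonnegative, and it equals one at $o'=\tau_N$. Thus $\alpha\ge\delta$. We obtain a function $\widetilde v$, supported on $\mathcal D$ and bounded uniformly in $x$, such that
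$$E\{\widetilde v(u\wedge N'\wedge\tau_N)\,s_E(u\wedge\tau_N,N'\wedge\tau_N)\}=b(x,u)\qquad(u\ne\infty).\tag{12}$$
Put $v(x,m)=\widetilde v(m)/P(C_N^0\wedge C_N^1\ge m)$. The denominator is at least $\delta^2$.

The minimum $u\wedge N'\wedge C_N^0\wedge C_N^1$ contributes to $b_v$ only if it has no early censoring. This happens exactly when $C_N^0\wedge C_N^1\ge m:=u\wedge N'\wedge\tau_N$. The minimum then equals $m$, and the sign is the one in (12). Averaging over the censoring times cancels the denominator, so $b_v(x,u)=b(x,u)$ for $u\ne\infty$. Both functions have conditional mean zero and $P(N=\infty\mid x)>0$, so they also agree at $u=\infty$.

*Step 3: solving the equation within arms.* For $o\in\mathcal M$ and $o'\ge o$, the product $s_Es_C$ is nonnegative, and it equals one at $o'=\tau$. So Lemma 2(a) applies on $\mathcal X_\delta$ with $\mathcal D=\mathcal M$. Every bounded function of $O^{\rm obs}$ that vanishes off $\mathcal X_\delta$ therefore agrees on $\{O\in\mathcal M\}$ with some $\zeta_w$, where $w$ is bounded and vanishes off $\mathcal X_\delta$.

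*Step 4: $\mathcal T^\perp\subseteq\mathcal K$.* Let $f\in\mathcal T^\perp$. By Lemma 1(a), $fI(X\in\mathcal X_\delta)$ is also in $\mathcal T^\perp$, and by Assumption 4 it converges to $f$ as $\delta\downarrow0$. We may thus assume that $f$ vanishes off $\mathcal X_\delta$, and choose all approximations below to do the same.

Write $E(f\mid A,X,T)=\omega b$. Since $E(f\mid A,X)=0$, we have $E(b\mid X)=0$. Given $\eta>0$, choose a bounded $b'$ with $E(b'\mid X)=0$ and $\|b-b'\|\le\eta$. Step 2 gives $v$ with $b_v=b'$. Step 3, applied to a truncation of $f-\xi_v$, gives $w$ such that $f'=f-\xi_v-\zeta_w$ satisfies $\|f'I_{\mathcal M}\|\le\eta$. By Step 1,
$$E(f'\mid A,X,C)=0,\qquad\|E(f'\mid A,X,T)\|\le\eta/\epsilon.$$
Applying Lemma 3 conditionally on $(A,X)$ and integrating gives $\|f'\|\le\Gamma'_\delta(1+1/\epsilon)\eta$. As $\eta$ is arbitrary, $f\in\mathcal K$.

Thus $\mathcal K=\mathcal T^\perp$, and Lemma 1(b) gives $\phi^*=\phi^{\rm eff}$. The variance formula follows because the comparison scores are linear in their weights. Since $\phi^*\in\mathcal T_F$, it remains the EIF when the treatment and censoring factors are restricted or known. ∎

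### A.2 Theorem 2

The working laws satisfy the same exchange symmetries as the true laws, so both centering terms in (6) vanish. The first bound follows from $\|\widehat H_a-H_a\|_{\rm TV}\le e_F+e_G$.

For the second bound, regard the kernels as functions of $(t,t',c,c')$. By (3), $\kappa_w$ integrates to zero against $F_A\otimes F_A$ for fixed $(c,c')$, and against $G_A\otimes G_A$ for fixed $(t,t')$. Hence
$$E(\widehat\zeta_w\mid A,X)=\int\kappa_w\,F_A(dt)\,(\widehat F_A-F_A)(dt')\,G_A(dc)\,(\widehat G_A-G_A)(dc').$$
For $|w|\le1$, this is at most $e_Fe_G$ in absolute value.

Let $F_N$ and $\widehat F_N$ be the common NCO marginals. Then
$$E(\widehat\xi_v\mid X)=\int\ell_v\,d(F_N\otimes\widehat F_N)\,d(G_1\otimes\widehat G_0-G_0\otimes\widehat G_1).$$
The kernel is antisymmetric in the event times, so the first measure can be replaced by $F_N\otimes(\widehat F_N-F_N)$. It is symmetric in the censoring times, so the second can be replaced by
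$$G_1\otimes(\widehat G_0-G_0)-G_0\otimes(\widehat G_1-G_1).$$
For $|v|\le1$, the integral is at most $2e_Fe_G$ in absolute value.

Given the data outside a fold, the correction on that fold has variance $O(B_n^2/n)$. Its absolute mean is at most $2B_nP(e_Fe_G)\le4B_n\min(Pe_F,Pe_G)$. Consistency follows. ∎

### A.3 Theorem 3

Fix a fold $k$ and put $\widehat f=\widehat\varphi-\widehat\beta^\top\widehat Z$. We first bound its variance by the usual argument for constrained least squares (Greenshtein and Ritov, 2004).

The entries of $(\widehat\varphi,\widehat Z)$ are uniformly bounded with probability tending to one. Condition on the training data and apply Hoeffding's inequality with a union bound. All sample covariances on $\mathcal V_{k+1}$ are then within $O_p\{(\log J_n/n)^{1/2}\}$ of their population values. By (C2), the sample and population variances of $\widehat\varphi-\beta^\top\widehat Z$ differ by $o_p(1)$, uniformly over $\|\beta\|_1\le B_n$.

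Given $\eta>0$, choose a fixed, finitely supported $\beta^\eta$ with $\operatorname{Var}(\varphi-\sum_j\beta_j^\eta Z_j)\le\sigma_*^2+\eta$. It is feasible for large $n$. The definition of $\widehat\beta$, with (C1) and (C3), gives
$$\operatorname{Var}(\widehat f)\le\sigma_*^2+\eta+o_p(1).$$
Since $\phi^*$ has mean zero and is orthogonal to every $Z_j$,
$$\operatorname{Cov}(\widehat f,\phi^*)=P(\widehat\varphi\phi^*)-\widehat\beta^\top P\{(\widehat Z-Z)\phi^*\}=\sigma_*^2+o_p(1).$$
As $\eta$ is arbitrary, these two displays imply $\operatorname{Var}(\widehat f-\phi^*)=o_p(1)$.

Let $g=\varphi-\psi-\phi^*$, which has mean zero. Then $\widehat\beta^\top\widehat Z-g$ has variance $o_p(1)$, and by (C3) its mean is $o_p(n^{-1/2})$. It was constructed without $\mathcal V_k$, so its average over $\mathcal V_k$ is $o_p(n^{-1/2})$ by the conditional Chebyshev inequality. Summing over folds,
$$\widehat\psi-\psi=\mathbb P_n(\varphi-\psi-g)+o_p(n^{-1/2})=\mathbb P_n\phi^*+o_p(n^{-1/2}).$$
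The central limit theorem gives normality. We also have $\|\widehat f-\psi-\phi^*\|=o_p(1)$, so Markov's inequality and the law of large numbers give $\widehat\sigma^2\to_p\sigma_*^2$.

By Theorem 1 and Lemma 1(b), $\phi^*$ is a gradient, so Le Cam's third lemma gives regularity. The variance inequality follows from (5), and efficiency follows from Theorem 1. ∎

### A.4 Theorem 4

Let $\varphi_W$ be (1) with covariate $W$, and let $\mathcal K'$ be the closed span of the scores from all levels. The argument in A.3 applies to $\varphi_W$ and $\mathcal K'$ once we show that
$$\phi^*=\varphi_W-\psi-\Pi(\varphi_W\mid\mathcal K')\tag{13}$$
and verify (C1) and (C3).

*Step 1: Theorem 1 applies at each level.* Assumption 5 gives $C\perp(T,X)\mid(A,W)$ and $A\perp\{T(0),T(1),X\}\mid W$. So the level-$r$ trial satisfies Assumptions 1–3, with the same $\psi$, $D$ and $\omega$.

In each stratum, recode the largest label of positive probability as $\infty$. Assumption 4 then holds for that trial. The recoding changes a pairwise minimum only when both records have that label. A coordinate on which two records agree affects neither $s_E$ nor $s_C$, so the family of comparison scores is unchanged. By Theorem 1, the EIF $\phi_r$ of the level-$r$ trial lies in $\varphi_W-\psi+\mathcal K'$.

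*Step 2: $\phi_r\to\phi^*$.* For any function $f$ of the level-$r$ data,
$$E(f\mid A,X,T)=E(f\mid A,W,\lambda_r,T),$$
because both sides integrate $C$ against $G_{A,W}$. Lemma 1 therefore shows that $\mathcal K'\perp\mathcal T_F$ and $\phi_r\in\mathcal U$ in the original trial. In particular,
$$\phi^*\perp\mathcal K',\qquad\|\phi_r-\phi^*\|^2=\|\phi_r\|^2-\|\phi^*\|^2.\tag{14}$$

Write $E(\phi^*\mid A,X,T)=D+\omega b$, and define
$$f_r=E(\phi^*\mid A,W,\lambda_r,O),\qquad b_r=E(b\mid W,\lambda_r,N),\qquad\Delta_r=D+\omega b_r-E(f_r\mid A,X,T).$$
Martingale convergence gives $f_r\to\phi^*$ and $b_r\to b$ in $L^2$. Hence $\Delta_r\to0$ in $L^2$. Note that $\Delta_r$ is a function of $(A,W,\lambda_r,T)$.

Let $R$ indicate that $O$ has no early censoring. When $R=1$, the record determines $T$. Thus
$$g_r=f_r+\frac{R\,\Delta_r}{P(R=1\mid A,W,T)}$$
is a function of the level-$r$ data, with conditional mean $D+\omega b_r$. The denominator is at least the minimum of $P(C=\tau\mid A,W)$ over the finitely many arms and strata, which is positive. So $g_r\to\phi^*$.

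Lemma 1(b), applied at level $r$, gives $\|\phi_r\|\le\|g_r\|\to\|\phi^*\|$. By (14), $\phi_r\to\phi^*$. Since $\mathcal K'$ is closed and orthogonal to $\phi^*$, (13) follows.

*Step 3: the nuisance conditions.* Each stratum of positive probability has $S(t_0\mid W)>0$ and $\bar G(t_0\mid W)>0$. Under these conditions, for arbitrary distributions, the Kaplan–Meier estimator is asymptotically linear with its usual martingale influence function. The estimates of $S$, $\bar G$ and $\Lambda$ are also uniformly consistent on $[0,t_0]$ (Gill and Johansen, 1990). Averaging over strata gives $\widehat\psi_X=\mathbb P_n\varphi_W+o_p(n^{-1/2})$. Integration by parts in (1) gives uniform consistency of $\widehat\varphi$. This proves (C1).

Now condition on the arms and strata of the training sample. With probability tending to one, every group has size at least a fixed multiple of $n$. By (6), $\widehat Z_j-Z_j$ is a centered average plus a V-statistic whose population value is zero. By (7), $P\widehat Z_j$ is a finite weighted sum of completely degenerate one- or two-sample V-statistics of order two. All kernels are bounded uniformly over weights and levels. Expanding the squares gives, uniformly in $j$,
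$$E\|\widehat Z_j-Z_j\|^2=O(n^{-1}),\qquad E(P\widehat Z_j)^2=O(n^{-2}).$$
Bounding each squared maximum by the sum of squares,
$$\max_{j\le J_n}\|\widehat Z_j-Z_j\|=O_p\big(\sqrt{J_n/n}\big),\qquad\max_{j\le J_n}|P\widehat Z_j|=O_p\big(\sqrt{J_n}/n\big).$$
Since $B_n^2J_n=o(n)$, (C3) holds. ∎

### A.5 Proposition 1

Let $y$ and $z$ be the standardized versions of $I(Y=2)$ and $I(N=2)$, and let $R=I(C^\circ=3)$. Because the variables are binary, $E(y\mid z)=\rho z$ and $E(z\mid y)=\rho y$. We omit scale factors common to all the influence functions being compared.

(a) The arms have equal risks, so it suffices to treat $S_1(t_0)-S_0(t_0)$. The Kaplan–Meier influence function is $\omega y$, with variance $4$. The contrast of the functions $\phi^F$ is $\omega(y-\rho z)$, and for $u\le1/2$ the corresponding $Q(u)$ is $\omega(1-\rho^2)y$. Direct integration gives $\int dM_{C_N}/G_N=1-R/q$. The contrast of (9) is therefore
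$$\omega\Big\{(1-\rho^2)y-\frac{\rho R}{q}(z-\rho y)\Big\}.$$
Its two terms are orthogonal, which gives the first variance.

Now consider
$$f=\frac{\omega\{R(y-\rho z)+(1-R)(1-\rho^2)y\}}{1-\rho^2+q\rho^2}.$$
This is a multiple of $E\{\omega(y-\rho z)\mid O^{\rm obs}\}$, so it lies in $\mathcal T_F$. Its mean given $(A,T)$ is $\omega y$ plus a multiple of $\omega z$. By Lemma 1(b) and linearity, it is the EIF of the contrast. Its variance is $4(1-\rho^2)/(1-\rho^2+q\rho^2)$.

(b) The Kaplan–Meier influence function is $2ARy/q$, with variance $2/q$, and
$$\phi^F=\rho z+\frac{2AR}{q}(y-\rho z).$$
When $R=1$, the primary record reveals that $C_N=3$, so (9) equals $\phi^F$. When $R=0$, we have $\Delta_N=0$ and $Q(u)=0$ for $u\le1/2$, so (9) is zero. Hence $\phi^{\rm obs}=R\phi^F$, with variance $q\rho^2+2(1-\rho^2)/q$.

The function $h=\rho z+2A(y-\rho z)$ is a sum of scores for $N$ and for $Y\mid(A,N)$. So $Rh/q=E(h\mid O^{\rm obs})/q$ lies in $\mathcal T_F$. Its mean given $(A,T)$ is $2Ay-\omega\rho z/2$, which has the form required in $\mathcal U$. By Lemma 1(b) it is the EIF, and its variance is $(2-\rho^2)/q$. Dividing both variances by $2/q$ completes the proof. ∎
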